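# Accelerated Gradient Methods with Sub-Gaussian Deviations for Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated stochastic gradient methods such as SAGE reach expected error $O(LD^2/N^2+\sigma D/\sqrt N)$ after $N$ oracle calls. When the noise has only two moments, their clipped variants pay for confidence $1-\delta$ in both terms. We give a method that keeps this expected rate and, with probability $1-\delta$, has error

$$O\!\left(\frac{LD^2}{N^2}+\frac{\big(\sigma+\nu\sqrt{\log(1/\delta)}\big)D}{\sqrt N}\right)$$

once $N\gtrsim\log^4(1/\delta)$. Here $\sigma^2$ bounds the trace of the noise covariance and $\nu^2$ bounds its largest eigenvalue. The same expression bounds the expected error. The bound is dimension-free and optimal up to an absolute constant, even for Gaussian noise. We also treat smaller budgets and strongly convex objectives.

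## 1 Introduction

Many learning problems minimize an expected loss plus a regularizer,

$$\min_x\ \phi(x)\equiv f(x)+\psi(x),\qquad f(x)=\mathbb E[F(x,\xi)], \tag{1}$$

where $f$ has an $L$-Lipschitz gradient that is observed with noise. For noise bounded by $\sigma$ and iterates within mean-square distance $D$ of a solution, Hu, Kwok and Pan [1] proved that their algorithm SAGE, suitably tuned, has expected error

$$O\big(LD^2/N^2+\sigma D/\sqrt N\big). \tag{2}$$

The AC-SA method attains (2) under a variance bound alone [2, 3], and this order is optimal in high dimension [4].

However, (2) says little about the reliability of a single run. Write $k\asymp\log(1/\delta)$. The exponential tail bounds of [2, 3] require light-tailed noise. With two moments only, truncation gives non-accelerated guarantees [5], and clipping gives accelerated ones [6, 7, 8]. To our knowledge, the best of the latter have order

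$$LD^2k^2/N^2+\sigma D\sqrt{k/N}. \tag{3}$$

Mean estimation suggests that (3) is wasteful. There, two moments suffice for the error $(\sigma+\nu\sqrt k)/\sqrt N$, where $\nu^2$ is the largest directional variance [9, 10]. In dimension $d$, this variance can be as small as $\sigma^2/d$. For non-accelerated clipped methods, Das et al. [11] and Liu [12] went part of the way, replacing $\sigma\sqrt k$ by essentially $\sigma+\sqrt{\sigma\nu k}$.

In this paper, we remove both losses. For every $N\gtrsim k$, we obtain error $O(\mathcal R)$ both in expectation and with probability $1-\delta$, where

$$\mathcal R=\frac{LD^2}{N^2}+\frac{(\sigma+\nu\sqrt k)D}{\sqrt N}+\frac{\sigma Dk}{N}+LD^2\Big(\frac kN\Big)^{8/3}. \tag{4}$$

This is never of larger order than (3). For $N\ge k^4$, the first two terms dominate and match a lower bound. If in addition $k\le\sigma^2/\nu^2$, then (2) itself holds with probability $1-\delta$. At $k=\sigma^2/\nu^2$, the noise term improves on (3) by a factor $k^{1/2}$, and on [11, 12] by a factor $k^{1/4}$.

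The method builds on several known ideas. Replacing outliers by a reference gradient comes from [5], and spectral filtering comes from robust mean estimation [13]. Our filter adapts the barrier method of Batson, Spielman and Srivastava [14], which was applied to random vectors in [15] and to streams in [16]. Undoing steps after a failed check is a classical device in noisy computation [17].

## 2 Setting and Mathematical Background

In (1), $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, where $L>0$. The function $\psi$ is known, proper, closed and convex. Some minimizer satisfies $\|x^*\|\le D$, and $\phi^*=\phi(x^*)$. The letter $C$ denotes absolute constants that may change from line to line.

**(Oracle)** A call at $x$ uses fresh randomness and returns $G=\nabla f(x)+\Delta$, where

$$\mathbb E\Delta=0,\qquad \mathbb E\|\Delta\|^2\le\sigma^2,\qquad \mathbb E\Delta\Delta^\top\preceq\nu^2I,\qquad 0<\nu\le\sigma. \tag{5}$$

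The law of $\Delta$ may depend on $x$. The choice $\nu=\sigma$ is always valid.

**Lemma 1.** [18, Theorem 2.1.5] *For all $x,y$,*

$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|x-y\|^2.$$

Below, $\mathbb E_i$ denotes expectation given the history before the $i$th observation. The next lemma is Ville's inequality for the supermartingale $\exp\sum_i(Y_i-\kappa_i)$.

**Lemma 2.** *Let $Y_i$ be adapted and $\kappa_i$ predictable, with $\mathbb E_ie^{Y_i}\le e^{\kappa_i}$. With probability at least $1-e^{-x}$, every partial sum of $Y_i-\kappa_i$ is at most $x$. If $Y_i\le1$, one may take $\kappa_i=\mathbb E_iY_i+\mathbb E_iY_i^2$.*

**(Median estimate)** [4] The routine $\mathrm{MED}(x,j)$ draws $2j-1$ gradients at $x$. Around each sample it finds the smallest ball containing $j$ samples, and it returns a sample whose ball has the least radius.

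**Lemma 3.** $\Pr\big(\|\mathrm{MED}(x,j)-\nabla f(x)\|>\theta\big)\le(36\sigma^2/\theta^2)^j$.

*Proof.* Suppose $j$ samples lie within $\theta/3$ of $\nabla f(x)$. Then the selected ball has radius at most $2\theta/3$ and contains one of them, so the error is at most $\theta$. Otherwise at least $j$ samples lie farther away. This has probability at most $\binom{2j-1}{j}(9\sigma^2/\theta^2)^j$. ∎

## 3 Accelerated Gradient Method for Heavy-Tailed Noise

Fix a unit of accuracy $\epsilon$ and replace $\phi(x)$ by $\phi(Dx)/\epsilon$. This turns $(D,L,\sigma,\nu)$ into $(1,LD^2/\epsilon,\sigma D/\epsilon,\nu D/\epsilon)$. We use these units until Theorem 1.

Let $k=\log(10/\delta)$ and $n=\lceil\sqrt L\rceil$, and increase $L$ to $n^2$. Assume that the budget satisfies

$$N\ge C_0\big[n+\sigma^2+k(\nu^2+\sigma+n^{3/4})\big] \tag{6}$$

for a sufficiently large absolute constant $C_0$. The constants $C$ in the proof of Proposition 1 do not depend on $C_0$. Set

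$$b=\Big\lfloor\frac N{8n}\Big\rfloor,\qquad h=\frac kb,\qquad m=\lceil k+4\log N\rceil,\qquad \rho^2=N\Big(\nu^2+\frac{\sigma^2}k\Big),$$

$$a_t=\frac t{8n^2},\qquad A_t=\sum_{s\le t}a_s,\qquad \alpha_t=\frac{a_t}{A_t},\qquad \theta_t=\frac{n^2}{h(t+h)}.$$

By (6), $b\ge N/(16n)$ and $h\le\sqrt n$. Hence, for $t\le n$,

$$\theta_t\ge\theta_*\equiv\frac N{32k},\qquad \frac{a_t}b\le\frac2N,\qquad \frac{a_t\theta_t}b\le\frac1{8k},\qquad \frac{a_t\rho}b\le\frac1{\sqrt k}. \tag{7}$$

Algorithm 1 runs the three-sequence recursion of AC-SA in phases. Each phase starts from a reliable gradient estimate $c$, its *center*. Cheap *probes* check that the gradient stays near $c$. A probe can be wrong, so each phase ends by rechecking its last steps and discarding those that fail. Throughout,

$$x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}.$$

---
**Algorithm 1** Filtered accelerated gradient.

Initialize $y_0=z_0=0$, $s=1$, $S=0$, $u=1$. While $s\le n$, run a phase:

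1. Set $c=\mathrm{MED}(x_s,m)$ and $t=s$. Run STEP$(t)$.
2. While $t<n$ and the probe satisfies $\|\mathrm{MED}(x_{t+1},b)-c\|\le3\theta_{t+1}$, set $t\leftarrow t+1$ and run STEP$(t)$.
3. While $t>s$ and $\|\mathrm{MED}(x_t,m)-c\|>5\theta_t$, discard step $t$ and set $t\leftarrow t-1$.
4. Set $s=t+1$.

Output $\hat y=y_n$. If a call to MED or STEP would exceed the budget $N$, stop and output $\hat y=y_1$ instead.

STEP$(t)$: Draw $b$ gradients at $x_t$, pass them in turn through Algorithm 2, and let $\hat g_t$ be the average of the outputs. Set

$$z_t=\arg\min_{\|z\|\le1}\Big\{a_t\langle\hat g_t,z\rangle+a_t\psi(z)+\tfrac12\|z-z_{t-1}\|^2\Big\},\qquad y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t.$$

---

The filter records accepted deviations in the matrix $S$ and becomes stricter in directions where they accumulate. Its state $(S,u)$ is never rolled back.

---
**Algorithm 2** Filter for a sample $G$ in step $t$.

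1. Set $B=(uI-S)^{-1}$, $\tau=\operatorname{tr}(B^2-u^{-2}I)+k/u^2$, and
$$Q=I+B+\frac k\tau B^2+k\,z_{t-1}z_{t-1}^\top.$$
2. Let $v$ minimize $q=v^\top Qv$ subject to $\|G-c-\rho v\|\le5\theta_t$.
3. If $q\le1/16$, set $S\leftarrow S+vv^\top$ and $u\leftarrow u+4q/k$, and return $\hat G=G$.
4. Otherwise *reject*: reset $v=0$ and $q=0$, and return $\hat G=c$.

---

In both cases,

$$\|\hat G-c-\rho v\|\le5\theta_t,\qquad \|v\|\le\frac14,\qquad |\langle v,z_{t-1}\rangle|\le\frac1{4\sqrt k}. \tag{8}$$

### 3.1 Convergence Analysis

We first show that the filter controls the spectrum of $S$ without any dependence on the dimension.

**Lemma 4.** *At all times, $S\prec uI$. Moreover, the noise of a fresh sample satisfies $\mathbb E_i[\Delta^\top Q\Delta]/\rho^2\le4k/N$.*

*Proof.* We prove by induction that $S\prec uI$ and

$$\Psi(u,S)\equiv\operatorname{tr}\big((uI-S)^{-1}-u^{-1}I\big)+k/u\le k.$$

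Both hold initially. Since $B\succeq u^{-1}I$, they imply $\|B\|\le k$, that is, $u-\|S\|\ge1/k$. If $s_j$ are the eigenvalues of $S$, then

$$\tau=-\partial_u\Psi=\sum_j\int_0^{s_j}\frac{2\,dx}{(u-x)^3}+\frac k{u^2}.$$

An accepted sample raises $u$ by $\beta=4q/k\le1/(4k)$. During this shift, $u$ and each $u-x$ grow by a factor of at most $5/4$. Thus $-\partial_u\Psi$ stays above $(4/5)^3\tau\ge\tau/2$, and

$$\Psi(u+\beta,S)\le k-\beta\tau/2\le k-2v^\top B^2v.$$

The matrix $B'=((u+\beta)I-S)^{-1}$ commutes with $B$ and satisfies $B'\preceq B$. Hence $v^\top B'v\le1/16$, which gives $S+vv^\top\prec(u+\beta)I$. By the Sherman–Morrison formula, adding $vv^\top$ raises $\Psi$ by

$$\frac{v^\top B'^2v}{1-v^\top B'v}\le2v^\top B^2v.$$

This completes the induction.

Now let $\zeta=\Delta/\rho$, so that $\mathbb E_i\zeta\zeta^\top\preceq I/N$ and $\mathbb E_i\|\zeta\|^2\le k/N$. Splitting $B=(B-u^{-1}I)+u^{-1}I$ gives $\mathbb E_i\zeta^\top B\zeta\le\Psi/N\le k/N$. In the same way, $\mathbb E_i\zeta^\top B^2\zeta\le\tau/N$. Each of the four terms of $Q$ therefore contributes at most $k/N$. ∎

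The next lemma is deterministic. It uses the true gradient only at selected steps, called *anchors*. This lets us skip steps where a wrong probe concealed a change in the gradient.

**Lemma 5.** *Consider retained steps $1,\dots,T$ and a set of anchors containing $1$ and $T$. Let $r(t)$ be the last anchor not exceeding $t$, and put $g_t=\nabla f(x_{r(t)})$. Then*

$$A_T(\phi(y_T)-\phi^*)+\frac12\sum_{t=2}^Ta_t^2\|g_t-g_{t-1}\|^2\le\frac12+\mathcal A+\mathcal B, \tag{9}$$

*where*

$$\mathcal A=\sum_{t=1}^T\Big[a_t\langle\hat g_t-g_t,x^*-z_t\rangle-\tfrac14\|z_t-z_{t-1}\|^2\Big],$$

$$\mathcal B=4\sum_{t=2}^Ta_t\big(t-1-r(t-1)\big)\|g_t-g_{t-1}\|.$$

*Proof.* Let $\ell_t$ be the linearization of $f$ at $x_{r(t)}$. Define $V_t=A_t(\ell_t(y_t)+\psi(y_t)-\phi^*)$, with $V_0=0$. The convexity of $\psi$, the inequality $\ell_t(x^*)\le f(x^*)$, and the optimality of $z_t$ give

$$\begin{aligned}V_t-V_{t-1}\le{}&A_{t-1}(\ell_t-\ell_{t-1})(y_{t-1})+a_t\langle\hat g_t-g_t,x^*-z_t\rangle\\&+\tfrac12\|z_{t-1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2-\tfrac12\|z_t-z_{t-1}\|^2.\end{aligned} \tag{10}$$

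The first term on the right is absent for $t=1$. For $t\ge2$ and $s=r(t-1)$, Lemma 1 yields

$$(\ell_t-\ell_{t-1})(y_{t-1})\le-\tfrac1{2L}\|g_t-g_{t-1}\|^2+\langle g_t-g_{t-1},y_{t-1}-x_s\rangle.$$

If $s=t-1$, the inner product is at most $\frac1{4L}\|g_t-g_{t-1}\|^2+L\|y_s-x_s\|^2$. Furthermore,

$$LA_s\|y_s-x_s\|^2=\frac{La_s^2}{A_s}\|z_s-z_{s-1}\|^2\le\tfrac14\|z_s-z_{s-1}\|^2. \tag{11}$$

If $s<t-1$, we use instead

$$A_{t-1}(y_{t-1}-x_s)=a_s(z_s-z_{s-1})+\sum_{j=s+1}^{t-1}a_j(z_j-x_s).$$

All iterates lie in the unit ball, so this vector has norm at most $2a_t(t-s)\le4a_t(t-1-s)$. These steps produce $\mathcal B$.

Now sum (10). Use $f(y_T)\le\ell_T(y_T)+\frac L2\|y_T-x_T\|^2$ together with (11) at $s=T$. Since $A_{t-1}/(4L)\ge a_t^2/2$ for $t\ge2$, we obtain (9). ∎

**Proposition 1.** *Assume (6), and let $1\le\lambda\le m/k$. With probability at least $1-5e^{-\lambda k}$, Algorithm 1 finishes within its budget and $\phi(\hat y)-\phi^*\le C\lambda^2$.*

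*Proof.* The proof has four parts. Because of the budget, every run draws at most $N$ samples.

**(a) Few steps use a wrong center.** Say that a call to MED *fails* if its error exceeds $\theta_*$. Put $p=\min\{1,k^2/N\}$. By (6), $36\sigma^2/\theta_*^2\le e^{-2}p$. Lemma 3 then shows that $\mathrm{MED}(\cdot,j)$ fails with conditional probability at most $pe^{-2j}$. In particular, with probability at least $1-Ne^{-2m}\ge1-e^{-\lambda k}$, no call $\mathrm{MED}(\cdot,m)$ fails.

Call a probe at $x_t$ *critical* if $\|\nabla f(x_t)-c\|>4\theta_t$. This is determined before the probe is drawn. Let $F$ count the failed probes, and let $H$ count the failed critical probes.

There are at most $N/b$ probes. A critical probe that does not fail ends the forward loop of its phase, and there are at most $N/k$ phases. So at most $H+N/k$ probes are critical. Apply Lemma 2 with $Y=2b\,\mathbf 1\{\text{failure}\}$ and $\kappa=p$, once to all probes and once to the critical ones. With probability at least $1-2e^{-\lambda k}$,

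$$2bF\le pN/b+\lambda k,\qquad 2bH\le p(H+N/k)+\lambda k.$$

Consequently,

$$F\le h^2+\lambda h,\qquad H\le2\lambda h. \tag{12}$$

Call an executed step *good* if $\|\nabla f(x_t)-c\|\le4\theta_t$, and *bad* otherwise. On the events above, the tests in Algorithm 1 imply the following:

- The first step of each phase is good, and at most $H$ executed steps are bad.
- No good step is discarded.
- The last retained step of each completed phase satisfies $\|\nabla f(x_t)-c\|\le6\theta_t$.

**(b) Samples in good steps.** Whether a step is good is determined before its samples are drawn. Consider a sample $i$ of a good step $t$. The vector $\Delta_i/\rho$ is feasible in line 2 of the filter. Lemma 4 and Markov's inequality give

$$\mathbb E_iq_i\le4k/N,\qquad \Pr\nolimits_i(\text{reject})\le64k/N. \tag{13}$$

Put $e_i=\frac{a_t}b(\hat G_i-\nabla f(x_t))$. By (7), (8) and $k\ge9/4$,

$$\|e_i\|\le\frac1{4\sqrt k}+\frac9{8k}\le\frac1{\sqrt k}.$$

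Following [19], we introduce an auxiliary sequence that is used only in the analysis. At the first sample of the step, set $w_i=z_{t-1}$. Then define

$$X_i=\langle e_i,x^*-w_i\rangle,\qquad w_{i+1}=\Pi\big(w_i-4e_i\mathbf 1\{kX_i\le1\}\big),$$

where $\Pi$ is the projection onto the unit ball.

The error $\hat G_i-\nabla f(x_t)$ equals $\Delta_i$ on acceptance and has norm at most $4\theta_t$ on rejection. Also, $\mathbb E_i[\Delta_i\mathbf 1\{\text{accept}\}]=-\mathbb E_i[\Delta_i\mathbf 1\{\text{reject}\}]$. The Cauchy–Schwarz inequality, (5)–(7) and (13) therefore give

$$|\mathbb E_iX_i|\le\frac{4\nu}N\sqrt{\frac{64k}N}+\frac{64}N\le\frac CN,$$

$$\mathbb E_iX_i^2\le\frac{16\nu^2}{N^2}+\frac{64}{kN}\le\frac C{kN},\qquad \mathbb E_i\|e_i\|^2\le\frac{4\sigma^2}{N^2}+\frac{16}{kN}\le\frac CN.$$

Apply Lemma 2 to the two sequences

$$kX_i\mathbf 1\{kX_i\le1\}\qquad\text{and}\qquad\tfrac13\big(\mathbf 1\{kX_i>1\}+k\|e_i\|^2+q_i\big).$$

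Both are at most $1$ and admit $\kappa_i\le Ck/N$. So, with probability at least $1-2e^{-\lambda k}$, the samples of good steps satisfy at all times

$$\sum_{i:\,kX_i\le1}X_i\le C\lambda,\qquad \sum_i\|e_i\|^2\le C\lambda,\qquad \#\{i:kX_i>1\}+\sum_iq_i\le C\lambda k. \tag{14}$$

Assume from now on that all five events hold. Bad steps contain at most $bH\le2\lambda k$ samples, each with $q_i\le1/16$. Hence $u=1+\frac4k\sum q_i\le C\lambda$ throughout. By Lemma 4,

$$\sum_i\langle v_i,w\rangle^2\le C\lambda\|w\|^2\qquad\text{for every }w. \tag{15}$$

**(c) The error after a phase.** Let $1,\dots,T$ be the retained steps at the end of any completed phase. Take as anchors the good steps and the last retained step of each phase. We bound $\mathcal B$ and $\mathcal A$ in Lemma 5.

Every non-anchor is bad and lies between two anchors of its own phase. Every anchor $s$ satisfies $\|\nabla f(x_s)-c\|\le6\theta_s$. By (12),

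$$a_t\theta_s=\frac t{8h(s+h)}\le\frac\lambda{4h}\qquad\text{for }s\le t\le s+1+H. \tag{16}$$

In a nonzero term of $\mathcal B$, the indices $t$ and $s=r(t-1)$ are anchors of the same phase. Thus $\|g_t-g_{t-1}\|\le12\theta_s$, and

$$\mathcal B\le48H\cdot\frac\lambda{4h}\le24\lambda^2.$$

For $\mathcal A$, define $e_i=\frac{a_t}b(\hat G_i-g_t)$ for every sample of a retained step. On good steps this agrees with (b). Let $J_t$ consist of all samples of step $t$ if the step is bad, and of those with $kX_i>1$ if it is good. The union $J$ of these sets has size at most $C\lambda k$.

For the samples of step $t$ outside $J_t$, expand $\|w_{i+1}-z_t\|^2\le\|w_i-4e_i-z_t\|^2$ and sum over $i$. This gives

$$\sum_{i\notin J_t}\langle e_i,x^*-z_t\rangle\le\sum_{i\notin J_t}\big(X_i+2\|e_i\|^2\big)+\tfrac18\|z_t-z_{t-1}\|^2. \tag{17}$$

For $i\in J_t$, we have $\|g_t-c\|\le6\theta_{r(t)}$. So (8) and (16) give $\|e_i-\frac{a_t\rho}bv_i\|\le3\lambda/k$. By (7) and (8),

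$$\langle e_i,x^*-z_t\rangle\le\frac{|\langle v_i,x^*\rangle|+|\langle v_i,z_t-z_{t-1}\rangle|}{\sqrt k}+\frac{7\lambda}k. \tag{18}$$

The Cauchy–Schwarz inequality and (15) yield

$$\sum_{i\in J}\frac{|\langle v_i,x^*\rangle|}{\sqrt k}\le\sqrt{\frac{C\lambda|J|}k}\le C\lambda,$$

$$\sum_{i\in J_t}\frac{|\langle v_i,z_t-z_{t-1}\rangle|}{\sqrt k}\le\tfrac18\|z_t-z_{t-1}\|^2+\frac{C\lambda|J_t|}k.$$

No good step has been discarded, so (14) applies to the sum of (17) over $t$. Adding (18) over $J$, we find $\mathcal A\le C\lambda^2$. Lemma 5 now gives

$$A_T(\phi(y_T)-\phi^*)+\sum_{t=2}^Ta_t^2\|g_t-g_{t-1}\|^2\le C\lambda^2. \tag{19}$$

**(d) The budget suffices.** Let the completed phases start at $s_1<\dots<s_P$. At most $H+F$ of them contain a discarded step or a failed probe. Any other phase $j<P$ ended because an accurate probe at $x_{s_{j+1}}$ exceeded its threshold. For such a phase,

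$$\|g_{s_{j+1}}-g_{s_j}\|\ge3\theta_{s_{j+1}}-2\theta_*\ge\theta_{s_{j+1}}.$$

At most $h$ phases have $s_j\le h$, and at most $\log_2n$ have $s_{j+1}>2s_j$. Each remaining phase satisfies

$$\sum_{t=s_j+1}^{s_{j+1}}a_t\|g_t-g_{t-1}\|\ge a_{s_j}\theta_{s_{j+1}}\ge\frac1{24h}.$$

By (19) and the Cauchy–Schwarz inequality, these sums total at most $C\lambda\sqrt n$. Using (12) and $h\le\sqrt n$, we get

$$P\le C\big(\lambda h\sqrt n+\log2n\big).$$

At most $n+H$ steps are started. Each costs at most $3b$ calls, including the probe that follows it. The routine $\mathrm{MED}(\cdot,m)$ is invoked at most $2(P+1)+H$ times. Since $\lambda h\le16mn/N$, the number of calls requested, including any request that would exceed the budget, is at most

$$\frac{3N}8+C\Big(\frac{m^2n^{3/2}}N+m\log2n\Big).$$

Condition (6) gives $mn^{3/4}\le CN/C_0^{3/4}$. For large $C_0$, the total is therefore below $N$, and the algorithm reaches $T=n$. As $A_n\ge1/16$, inequality (19) proves the claim. ∎

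We now return to the original units.

**Theorem 1.** *There are absolute constants $C_1,C$ with the following property. Assume (5). Let $\delta\in(0,1)$, $k=\log(10/\delta)$ and $N\ge C_1k$, and define $\mathcal R$ by (4). Algorithm 1, run with unit $\epsilon=C_1\mathcal R$, makes at most $N$ oracle calls and satisfies*

$$\mathbb E[\phi(\hat y)]-\phi^*\le C\mathcal R,\qquad \Pr\big(\phi(\hat y)-\phi^*>C\mathcal R\big)\le\delta.$$

*If $N\ge k^4$, then*

$$\mathcal R\le\frac{2LD^2}{N^2}+\frac{2(\sigma+\nu\sqrt k)D}{\sqrt N}.$$

*Proof.* After rescaling,

$$L\le\min\{N^2,(N/k)^{8/3}\}/C_1,\qquad \sigma^2+k\nu^2\le N/C_1^2,\qquad k\sigma\le N/C_1.$$

So (6) holds for large $C_1$. Proposition 1 with $\lambda=1$ gives the probability bound.

For the expectation, let $Z=\phi(\hat y)-\phi^*$ in the rescaled units. The first step always fits in the budget. Every $\hat g_t$ is an average of oracle outputs at points of the unit ball, so

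$$\|\hat g_t-\nabla f(x_t)\|\le2L+\max_i\|\Delta_i\|.$$

Lemma 5 with every step an anchor then shows that $Z\le8L+2\max_i\|\Delta_i\|$ on every run. Hence $\mathbb EZ^2\le C(L^2+N\sigma^2)\le CN^4$.

Integrating the tail bound of Proposition 1 gives $\mathbb E\min\{Z,C(m/k)^2\}\le C$. The event $Z>C(m/k)^2$ has probability at most $5e^{-m}\le5N^{-4}$. By the Cauchy–Schwarz inequality, it contributes at most $C$ to $\mathbb EZ$.

The last assertion follows directly from (4). ∎

Note that $kn^{3/4}\le n+k^4$ and $k\sigma\le\sigma^2+k^2$ in (6). Thus accuracy $\epsilon$ with probability $1-\delta$ costs

$$O\Big(\sqrt{LD^2/\epsilon}+(\sigma^2+\nu^2k)D^2/\epsilon^2+k^4\Big) \tag{20}$$

oracle calls. Restarting, as in [20], extends this to strongly convex objectives.

**Theorem 2.** *Suppose also that $\phi$ is $\mu$-strongly convex. Let $0<\epsilon<\mu D^2$ and $M=\lceil\log_4(\mu D^2/\epsilon)\rceil$. An $\epsilon$-optimal point can be found with probability at least $1-\delta$ using*

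$$O\!\left(M\sqrt{\frac L\mu}+\frac{\sigma^2+\nu^2\log(10/\delta)}{\mu\epsilon}+M\log^4\frac{10M}\delta\right)$$

*oracle calls.*

*Proof.* For $j=0,\dots,M-1$, run Algorithm 1 centered at the previous output, starting from the origin. Use radius $D_j=2^{-j}D$, accuracy $\mu D_j^2/8$, and failure probability $\delta_j=\delta/(2(M-j)^2)$.

By strong convexity, a successful stage ends within $D_j/2$ of $x^*$. All stages therefore succeed with probability at least $1-\sum_j\delta_j\ge1-\delta$, and the final error is then at most $\epsilon$.

Now sum (20) over the stages. Since $\mu D_j^2\ge4^{M-1-j}\epsilon$, the noise terms total at most

$$\frac C{\mu\epsilon}\sum_{i\ge1}4^{-i}\Big(\sigma^2+\nu^2\log\frac{20i^2}\delta\Big),$$

which has the stated order. ∎

### 3.2 Remarks

Theorem 1 recovers the rate (2) for constant $\delta$. It needs neither the almost sure noise bound nor the assumption on the iterates made in [1]. On the other hand, Algorithm 1 takes $L,D,\sigma,\nu,\delta$ and $N$ as inputs, whereas SAGE can be run without $D$, $\sigma$ or $N$. Its output is also an average of proximal points, so it need not be sparse.

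We do not know whether the last two terms of (4) are necessary. They matter only when $\log(1/\delta)\gtrsim N^{1/4}$.

### 3.3 Efficient Computation of the Updates

If $\|G-c\|\le5\theta_t$, the filter accepts with $v=0$ and needs no matrix computation. In a good step, this happens whenever $\|\Delta\|\le\theta_*$. The expected number of samples with larger noise is at most $N\sigma^2/\theta_*^2\le k^2$. By Lemma 2 and (12), with probability $1-O(\delta)$ only $O(k^2)$ samples need more work. In that case $S$ has rank $O(k^2)$.

For those samples, $v=(I+\gamma Q)^{-1}(G-c)/\rho$, where the scalar $\gamma>0$ makes the constraint tight. Similarly, $z_t$ is an ordinary proximal update combined with a scalar search for the multiplier of the ball constraint.

## 4 Lower Bound

Standard arguments show that the first two terms of (20) cannot be improved.

**Proposition 2.** *Let $\delta\le1/16$ and $d\ge\max\{\sigma^2/\nu^2,\sqrt{LD^2/\epsilon}\}$. Suppose a randomized method with $N\ge1$ calls is $\epsilon$-accurate with probability $1-\delta$ on every instance of Section 2. Then*

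$$N=\Omega\Big(\sqrt{LD^2/\epsilon}+\big(\sigma^2+\nu^2\log(1/\delta)\big)D^2/\epsilon^2\Big).$$

*Proof.* For exact gradients and success probability $2/3$, it is known that $1+N=\Omega\big(d\log(1+\sqrt{LD^2/\epsilon}/d)\big)$ [21, Theorem 2.4]. This gives the first term. For the others, let $\psi$ be the indicator of the ball of radius $D$. We may assume that the output $\hat y$ lies in this ball.

Take $f(x)=\pm2\epsilon x_1/D$, with $\mathcal N(0,\nu^2)$ noise in the first coordinate. The two sets of $\epsilon$-optimal points are disjoint. The two laws of the observations have relative entropy $K=8N\epsilon^2/(\nu D)^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-K}$, which yields the term in $\nu$.

Next, let $r=\lceil\sigma^2/\nu^2\rceil$ and draw $\omega$ uniformly from $\{\pm1\}^r$. On the first $r$ coordinates, take $f(x)=-4\epsilon\langle\omega,x\rangle/(D\sqrt r)$ with noise $\mathcal N(0,\sigma^2I/r)$. Put $s^2=16N\epsilon^2/(\sigma D)^2$. The posterior mean of $\omega_j$ is $\tanh(s^2\omega_j+sZ_j)$ with $Z_j$ standard normal. Therefore

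$$\mathbb E\,\frac{\langle\omega,\hat y\rangle}{D\sqrt r}\le\sqrt{s^2+s^4}.$$

The ratio on the left is always at least $-1$, and it is at least $3/4$ on success. Its mean thus exceeds $1/2$. This forces $s^2\ge1/5$ and yields the term in $\sigma$. ∎

## 5 Conclusion

With only two moments of the noise, an accelerated method can match the best deviation bound possible under Gaussian noise, for all $N\gtrsim\log^4(1/\delta)$. In this range the confidence level leaves the accelerated term unchanged and multiplies only the largest directional variance. The optimal rate for smaller budgets remains open.
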